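\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Optimal Timing in Attacker Engagement When the Attacker Can Test for Honeypots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A defender who watches an intruder in a honeynet is also being watched. The intruder probes the systems that he visits, and he draws conclusions from the fact that he has not been ejected. We solve the resulting zero-sum timing game. Honeypots are placed independently, gains and losses accrue at constant rates, and the amount that can be learned about the attacker is exponentially distributed. The attacker moves freely and may use any adaptive probes whose Kullback--Leibler divergence is at most $\kappa$ per unit time. We give an ejection policy, a grace period followed by a constant ejection rate, whose guarantee holds on every network and is determined by one scalar differential equation. In the limit of large fully connected networks, no policy guarantees more. On such networks, detection also bounds the value of engagement by a sharp constant times $1/\kappa$, however much there is to learn. This ceiling holds for every distribution of the available information with finite mean, including a fixed amount.
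\end{abstract}

\section{Introduction}

An administrator who discovers an advanced persistent threat can end the intrusion at once, or can let it continue and study it. Honeypots make the second option attractive, since time that the attacker spends in them yields intelligence. Time that he spends in production systems causes damage. Pawlick, Nguyen, Colbert, and Zhu \cite{source} formulated this trade-off as an optimal stopping problem. They solved it for an attacker who moves at a known, constant period and learns nothing about his surroundings.

\subsection{Imperfect Honeypots}

Real honeypots can be fingerprinted, and automated attackers have begun to do so \cite{xie,rouxii}. The ejection policy is a second source of evidence. If the defender removes intruders quickly from production systems, then an intruder who is left in peace should suspect a honeypot. The defender may therefore have to accept damage in order to keep her honeypots credible. Ref.~\cite{source} leaves the dependence of the attacker's beliefs on the defender's strategy as an open direction.

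\subsection{Timing Against an Attacker Who Learns}

How long should the defender wait when the attacker is testing her? How much is engagement then worth? A useful answer cannot rest on one particular test, because the attacker chooses the test. We assume only a bound $\kappa$ on the rate at which a honeypot leaks statistical evidence. The route, the dwell times, and the design of the probes are all left to the attacker.

\subsection{Contributions}

Throughout, honeypots are placed independently, reward rates are constant, and the attacker can move arbitrarily fast.
\begin{enumerate}
\item For an exponentially distributed amount of information, we find the largest utility that the defender can guarantee on all networks against all attacks. It is the limiting value of the game on large fully connected networks (Theorem~\ref{thm:main}).
\item When this value is positive, it is attained by giving each normal system a random timer, equal to a fixed grace period plus an exponential time. No other timer distribution attains it. We also construct near-optimal probes for the attacker and compute his beliefs.
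\item On large fully connected networks, the value has a sharp ceiling proportional to $1/\kappa$. The ceiling also applies to the fixed amount of information assumed in \cite{source}, whose worst-case estimate grows linearly in that amount. Gaussian probes already enforce at most twice the ceiling (Theorem~\ref{thm:ceiling}).
\item In the exponential model with positive value, a small leak $\kappa$ causes a loss of order $\sqrt{\kappa}$, and we give its coefficient (Theorem~\ref{thm:sqrt}).
\end{enumerate}

\subsection{Related Work}

Huang and Zhu \cite{huang} extend \cite{source} to a semi-Markov decision process, in which honeypot detection is a given transition probability. Signaling games \cite{carroll,leaky} derive the attacker's belief, for a single encounter with no detector or a fixed one. Hor\'ak, Zhu, and Bo\v{s}ansk\'y \cite{horak} study ejection and attacker beliefs in a partially observable stochastic game on a simplified network. The use of relative entropy to measure the quality of a disguise is familiar from steganography \cite{cachin}.

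The closest mathematical work is that of De Angelis, Ekstr\"om, and Glover \cite{deg} on stopping games with one informed player. There the uninformed player learns from a given diffusion and from his opponent's inaction. Here he designs his own observations and can start over at another system. Zhong \cite{zhong} showed that Poisson signals are optimal for a single decision maker who acquires information flexibly, and our attacker uses such signals. Abandoning a source that looks no better than a fresh one appears in quickest search \cite{lai}. Exponential waiting that makes an opponent indifferent is classical in wars of attrition \cite{ms}. Our Gaussian attack is a CUSUM rule \cite{page}, and its reflection plays the same role as in \cite{deg}. To our knowledge, the engagement game against all tests of bounded divergence rate has not been solved before.

\section{Problem Formulation}

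We keep the reward parameters of \cite{source} and enlarge the attacker's strategy space. We write $s\wedge t=\min\{s,t\}$ and $s_+=\max\{s,0\}$.

\subsection{Network}

The network is a finite directed graph. Each system $j$ has a type $S_j\in\{H,N\}$. Independently of the others, it is normal ($N$) with probability $p\in(0,1)$ and a honeypot ($H$) with probability $q=1-p$. The defender $D$ knows the types. The attacker $A$ knows the graph, the parameters, and the policy of $D$.

\subsection{Attacks}

Fix a \emph{leakage rate} $\kappa>0$. An attack is a sequence of steps. At each step, $A$ uses a private random seed and his earlier observations to choose
\begin{itemize}
\item a system $j$, which after the first step must be his current system or a neighbor of it;
\item a duration $d>0$;
\item a \emph{probe}, that is, a pair of distributions $(Q_H,Q_N)$ on a standard Borel space with
\begin{equation}
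\KL(Q_H\,\|\,Q_N)\le\kappa d.\label{eq:probe}
\end{equation}
\end{itemize}
He spends time $d$ in $j$ and then observes a fresh sample from $Q_{S_j}$. All choices are measurable, and the durations sum to infinity almost surely. Systems may be revisited. A step is carried out only if $A$ is still in the network, so the model includes any inference that he draws from not having been ejected.

\subsection{Policies and Reward}

$D$ observes the position of $A$ and his past probes and samples. She may eject him at any moment and may randomize. While $A$ is in a honeypot, she gains information at rate $v>0$ and incurs $C_H\le0$ per unit time. While he is in a normal system, she incurs $C_N<0$ per unit time. Let
\[
a\triangleq v+C_H>0,\qquad c\triangleq-C_N>0 .
\]
The total available information, or \emph{budget}, is a random variable $U>0$ with finite mean $U^0$, independent of everything else. $D$ notices when it is exhausted and then ejects $A$, since she has nothing left to gain. Her utility is
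\[
J=a\,\E[\text{time in honeypots}]-c\,\E[\text{time in normal systems}].
\]
The first term is at most $aU^0/v$, so $J$ is well defined.

Ref.~\cite{source} takes $U=U^0$. Unless stated otherwise, we take $U$ to be exponential, so that $D$ does not know in advance how much there is to learn. The budget then runs out at rate $\mu\triangleq v/U^0$ per unit of honeypot time. Section~\ref{sec:robust} treats other budgets.

\begin{defn}
(Timer Policy) $D$ draws i.i.d.\ timers $\sigma_j\in[0,\infty]$ for the normal systems, with survival function $G(t)=\PP(\sigma_j>t)$. She ejects $A$ as soon as his total time in some normal system $j$ exceeds $\sigma_j$, or the budget runs out.
\end{defn}

\begin{defn}
(Guarantees) A policy \emph{guarantees} $W$ if $J\ge W$ on every network against every attack. $A$ can \emph{force} $W$ if, for every $\eta>0$ and every sufficiently large fully connected network, some attack gives $J\le W+\eta$ against all policies of $D$.
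\end{defn}

If $W$ can be both guaranteed and forced, then it is the limit of the lower and upper values on large fully connected networks.

\section{Analysis and Results}

We first reduce the game to inequalities about one system. We then construct a solution of these inequalities.

\subsection{Reduction to One System}

Let $T\in[0,\infty]$ be a dwell time whose law is $\PP_H$ in a honeypot and $\PP_N$ in a normal system. Write $\PP^t_H$ and $\PP^t_N$ for the laws of $T\wedge t$. We call $T$ \emph{admissible} if
\begin{equation}
\KL(\PP_H^t\,\|\,\PP_N^t)\le\kappa\,\E_H[T\wedge t]\quad\text{for all }t>0.\label{eq:adm}
\end{equation}
Let $I_\mu(T)\triangleq\int_0^Te^{-\mu t}dt$. Lemma~\ref{lem:def} removes the network from the defender's problem.

\begin{lem}\label{lem:def}
(Reduction for $D$) Let $W>0$, and let $G$ be a continuous survival function with $G(0)=1$ and $G(\infty)=0$. Suppose that every admissible $T$ satisfies
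\begin{multline}
p\,\E_N\Big[c\int_0^TG\,dt+W\big(1-G(T)\big)\Big]\\
\le q(a-\mu W)\,\E_HI_\mu(T).\label{eq:local}
\end{multline}
Then the timer policy with survival function $G$ guarantees $W$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:red}.
\end{IEEEproof}

A \emph{dwell rule} applies probes of a common duration $\delta$ to one system and leaves it at a time $T\in\{\delta,2\delta,\ldots\}$. It uses only the samples from that system, and $T$ has finite mean under both types. Lemma~\ref{lem:att} turns a dwell rule into an attack.

\begin{lem}\label{lem:att}
(Reduction for $A$) Let $W,\ell>0$. Suppose that a dwell rule satisfies
\begin{equation}
\E_N\big[c(T\wedge\sigma)+W\one\{\sigma<T\}\big]\ge\ell\label{eq:attN}
\end{equation}
for every randomized stopping time $\sigma$ of its samples, and
\begin{equation}
q(a-\mu W)_+\,\E_HI_\mu(T)\le p\ell.\label{eq:attH}
\end{equation}
Then $A$ can force $W$. If (\ref{eq:attH}) holds with $\mu=0$, then he can force $W$ for every budget distribution with finite mean.
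\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:red}.
\end{IEEEproof}

\subsection{The Value Equation}

For $x\ge0$, define
\begin{gather*}
b(x)\triangleq\frac{x}{e^x-1},\qquad\psi(x)\triangleq x+b(x)-1,\\
\chi(x)\triangleq xe^x-e^x+1=(e^x-1)\psi(x),
\end{gather*}
with $b(0)=1$. The functions $\psi$ and $\chi$ increase strictly from $0$ to $\infty$. Also $0<b\le1$, $\psi\le x$, and $e^xb=\psi+1$.

Given $\xi>0$ and $\mu\ge0$, solve the following equation backwards from $x=\xi$ to $x=0$:
\begin{gather}
\frac{Z'(x)}{Z(x)}=-\frac{Z(x)-1}{Z(x)-b(x)}\cdot\frac{\kappa+\mu\psi(x)}{\kappa+\mu x},\label{eq:ode}\\
Z(\xi)=1+\psi(\xi)\,(1+\mu\xi/\kappa).\label{eq:term}
\end{gather}
Set $R_\mu(\xi)\triangleq Z(0)$.

\begin{lem}\label{lem:ode}
(Solvability) The solution exists on $[0,\xi]$, with $Z>1$ and $-1\le Z'/Z<0$. The function $R_\mu(\xi)$ is continuous in $(\mu,\xi)$, and it increases strictly from $1$ to $\infty$ in $\xi$.
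\end{lem}
\begin{IEEEproof}
On $\{x\ge0,\ Z>1\}$, the right side of (\ref{eq:ode}) is smooth and lies in $[-1,0)$. Hence the solution extends to $x=0$, depends continuously on the parameters, and satisfies $Z(\xi)\le Z(0)\le e^\xi Z(\xi)$. This gives the limits as $\xi\to0$ and $\xi\to\infty$. The terminal value (\ref{eq:term}) increases in $\xi$, while solutions decrease in $x$ and cannot cross. Thus $Z(0)$ increases strictly in $\xi$.
\end{IEEEproof}

We associate with $\xi$ the constants
\begin{gather}
m\triangleq\chi(\xi)/\kappa,\qquad\beta\triangleq\mu+\kappa/\psi(\xi),\nonumber\\
t_0\triangleq\int_0^\xi\frac{(Z(x)-1)\,\psi(x)}{(Z(x)-b(x))(\kappa+\mu x)}\,dx,\label{eq:t0}
\end{gather}
and the survival function
\begin{equation}
G(t)\triangleq e^{-\beta(t-t_0)_+}.\label{eq:G}
\end{equation}
Lemma~\ref{lem:key} is the central estimate. It says that no test can impose losses in normal systems without giving up a proportional amount of time in honeypots.

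\begin{lem}\label{lem:key}
(Exposure Inequality) Let $\mu>0$ and $\xi>0$. Every admissible $T$ satisfies
\[
\E_N\Big[\int_0^TG\,dt+m\big(1-G(T)\big)\Big]\le R_\mu(\xi)\,\E_HI_\mu(T).
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:key}.
\end{IEEEproof}

\subsection{Value and Optimal Policy}

Theorem~\ref{thm:main} solves the game.

\begin{thm}\label{thm:main}
(Value and Optimal Policy) Let the budget be exponential. If $qa\le pc$, then immediate ejection guarantees $0$, and $A$ can force $0$. If $qa>pc$, let $\xi^*>0$ be the unique solution of
\begin{equation}
pc\,R_\mu(\xi^*)+q\mu c\,\chi(\xi^*)/\kappa=qa,\label{eq:root}
\end{equation}
and define
\[
\V\triangleq c\,\chi(\xi^*)/\kappa .
\]
\begin{enumerate}
\item The timer policy (\ref{eq:G}) with $\xi=\xi^*$ guarantees $\V$.
\item $A$ can force $\V$.
\item No other timer policy guarantees $\V$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
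If $qa\le pc$, apply Lemma~\ref{lem:att} with $T\equiv\delta$ and $W=\ell=c\delta$, and let $\delta\to0$. If $qa>pc$, Lemma~\ref{lem:ode} shows that (\ref{eq:root}) has a unique solution. We have $\V=cm$ and $q(a-\mu\V)=pcR_\mu(\xi^*)$. Multiplying the inequality of Lemma~\ref{lem:key} by $pc$ therefore gives (\ref{eq:local}) with $W=\V$, which proves part 1. Parts 2 and 3 are proved in Appendices~\ref{app:attack} and~\ref{app:unique}.
\end{IEEEproof}

Remarks~\ref{rem:policy} and~\ref{rem:belief} interpret the solution.

\begin{rem}\label{rem:policy}
$D$ tolerates $A$ in each normal system for the grace period $t_0$, and afterwards ejects him at rate $\beta$. She needs no knowledge of the topology, the probes, or his planned dwell times. Among timer policies, both the grace period and the randomization are necessary. Whether engagement is profitable does not depend on $\kappa$.
\end{rem}

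\begin{rem}\label{rem:belief}
The attacker of Appendix~\ref{app:attack} runs a noisy alarm and leaves when it rings. Its rate is very high on arrival and then falls to a constant. He thus scans many systems briefly and settles in a few. As this attack approaches optimality, his odds of being in a honeypot, after time $t$ with neither an alarm nor an ejection, tend to
\[
\frac qp\cdot\frac{Z(x(t))}{Z(0)}.
\]
Here $x(t)$, defined in Appendix~\ref{app:key}, rises from $0$ to $\xi^*$ during the grace period and is constant afterwards. At first $A$ grows more confident. After $t_0$, the reassurance of a silent alarm is exactly canceled by the suspicion of not being ejected.
\end{rem}

\section{Robustness Evaluation}\label{sec:robust}

We now vary the budget and the leakage rate. Assume that $r\triangleq qa/(pc)>1$.

\subsection{Arbitrary Budgets}

For $\mu=0$, Eq.~(\ref{eq:ode})--(\ref{eq:term}) do not involve $\kappa$. Define
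\[
\V_\infty\triangleq\frac c\kappa\,\chi\big(R_0^{-1}(r)\big).
\]
Theorem~\ref{thm:ceiling} shows that this is the most that engagement can be guaranteed to yield.

\begin{thm}\label{thm:ceiling}
(Ceiling on the Value of Engagement)
\begin{enumerate}
\item For every budget distribution with finite mean, $A$ can force $\V_\infty$.
\item For exponential budgets, and also for the fixed budget $U=U^0$, $D$ can guarantee $\V_\infty-o(1)$ as $U^0\to\infty$.
\item We have
\[
(\sqrt r-1)^2\le\frac{\kappa\V_\infty}{c}\le r-1-\ln r\le2(\sqrt r-1)^2.
\]
\item For every budget distribution with finite mean, $A$ can force $c(r-1-\ln r)/\kappa$ using only probes that observe a type-dependent drift in Gaussian white noise.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:ceiling}.
\end{IEEEproof}

\begin{rem}
By part 4, saturation does not depend on the freedom to design probes. For large budgets, that freedom is worth at most a factor of two to the attacker.
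\end{rem}

\subsection{Nearly Perfect Honeypots}

Theorem~\ref{thm:sqrt} describes the opposite regime, in which little evidence leaks before the budget is exhausted.

\begin{thm}\label{thm:sqrt}
(Square-Root Loss) Fix an exponential budget, and let $\V_0\triangleq(qa-pc)/\mu$. As $\kappa\to0$,
\[
\V=\V_0-\frac p\mu\sqrt{2c\V_0\,\kappa}+o(\sqrt\kappa).
\]
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:sqrt}.
\end{IEEEproof}

\section{Example}

Consider a large fully connected network with $p=0.8$, the proportion of normal systems in the simulation of \cite{source}. Let $a=16c$, so that $r=4$. Theorem~\ref{thm:ceiling} gives
\[
c/\kappa\le\V_\infty\le(3-\ln4)\,c/\kappa<1.62\,c/\kappa .
\]
For an attacker who does not learn, Corollary~1 of \cite{source} estimates the worst-case value as
\[
(U^0/v)\min\{a-cp/q,\ qa\}=3.2\,c\,U^0/v.
\]
Suppose that a full investigation takes $U^0/v=100$ hours and that honeypots leak one nat per hour. Then this estimate equals the cost of $320$ hours of compromise. Against an attacker who probes, no policy can guarantee the equivalent of $1.62$ hours.

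\section{Discussion of Results}

When the attacker can test for honeypots, a long engagement is limited by the quality of the deception. For large budgets, halving the leakage rate doubles the guaranteed value, while doubling the available intelligence adds almost nothing. The optimal policy remains simple: it uses one random timer per normal system.

The results have three limits. The guarantee holds on every network, but small or sparse networks may allow $D$ to earn more. The near-optimal attacks move very quickly, so a minimum dwell time may also help her. Finally, for a fixed budget we have found the ceiling and shown that it is the limit, but we have not found the value at each finite $U^0$.

\appendices

\section{Proofs of the Reductions}\label{app:red}

\subsection{Proof of Lemma~\ref{lem:def}}

Replace the budget by independent exponential timers $\sigma_j$ of rate $\mu$, one for each honeypot. Along any path of $A$, the probability that none has expired is $\exp(-\mu\cdot\text{total honeypot time})$. Hence the law of the play is unchanged. The game now ends when the time spent in some system exceeds its timer.

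Fix $j$. Let $T_j$ be the total time that $A$ would spend in $j$ if timer $j$ were disabled and all other timers were active. Given $S_j$, it is independent of $\sigma_j$. In the actual play, $A$ spends $T_j\wedge\sigma_j$ in $j$, and the game ends at $j$ exactly when $\sigma_j<T_j$.

We claim that $T_j$ is admissible, with $\PP_H$ and $\PP_N$ denoting conditioning on $S_j$. Let $\omega$ consist of the seed of $A$ and the types and timers of the other systems. It is independent of $S_j$. Fix $t$, and consider the play with timer $j$ disabled. Call a step \emph{kept} if it is completed and the total time in $j$ at its end is at most $t$.

The kept steps form an initial segment. Whether a step is kept is determined by $\omega$ and the earlier samples. During the first step that is not kept, either the play ends or the time in $j$ passes $t$. Therefore $T_j\wedge t$ is a function of $\omega$ and the samples of the kept steps.

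Apply the chain rule for relative entropy to these data, taking an increasing limit over the number of steps. Steps outside $j$ contribute zero. A kept step in $j$ contributes at most $\kappa$ times its duration, by (\ref{eq:probe}), and these durations sum to at most $T_j\wedge t$. Data processing now gives (\ref{eq:adm}).

Put
\begin{gather*}
u_j=\E_HI_\mu(T_j),\qquad n_j=\E_N\int_0^{T_j}G\,dt,\\
\pi_j=\E_N[1-G(T_j)].
\end{gather*}
The expected time in $j$ is $qu_j+pn_j$, and the game ends at $j$ with probability $q\mu u_j+p\pi_j$. We have $u_j\le1/\mu$, and $n_j$ is finite by (\ref{eq:local}). So the game ends almost surely, and $\sum_j(q\mu u_j+p\pi_j)=1$. Thus
\[
J-W=\sum_j\big[q(a-\mu W)u_j-p(cn_j+W\pi_j)\big].
\]
Every term is non-negative by (\ref{eq:local}).

\subsection{Proof of Lemma~\ref{lem:att}}

Take $L$ disjoint blocks of $k$ systems each. At stage $i\le L$, $A$ picks a uniformly random system of block $i$ and applies the dwell rule. After stage $L$ he stays in place. An ejection at the instant when a stage ends is assigned to the next stage.

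Let $q_i$ be the fraction of honeypots in block $i$, so that $\E|q_i-q|\le k^{-1/2}$. Given all types and the earlier play, stage $i$ takes place in a honeypot with probability $q_i$. Let $M_i$ be the reward from the first $i$ stages, plus $W$ if the game is still running. Then $M_0=W$.

Suppose that the game is running at the start of stage $i$, and let $\sigma$ be the time at which $D$ would eject if the budget did not run out. In a normal system, the conditional mean of $M_i-M_{i-1}$ is at most $-\ell$, by (\ref{eq:attN}). In a honeypot, the expected time spent is $\E_HI_\mu(T\wedge\sigma)$, and the probability of exhaustion is $\mu$ times this. Ejection only lowers $M_i$. So the conditional mean is at most
\[
g\triangleq(a-\mu W)_+\E_HI_\mu(T).
\]
For an arbitrary budget, the same bound holds with $\mu=0$.

By (\ref{eq:attH}), $q_ig-(1-q_i)\ell\le(g+\ell)|q_i-q|$. Hence
\[
\E M_L\le W+(g+\ell)Lk^{-1/2}.
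\]
The expected gain after stage $L$ is at most $a\,\E(U/v-\delta B_L)_+$, where $B_L$ is binomial with parameters $(L,q)$. This tends to zero as $L\to\infty$. Choosing first $L$ and then $k$ large gives $J\le W+\eta$.

\section{Proof of the Exposure Inequality}\label{app:key}

\subsection{Auxiliary Functions}

In this subsection we allow $\mu\ge0$. Write $R=R_\mu(\xi)$. For $0\le t\le t_0$, let $x(t)$ be the upper limit at which the integral in (\ref{eq:t0}) equals $t$, and let
\[
\zeta(t)=Z(x(t)),\qquad\lambda(t)=\frac{\zeta(t)-1}{\kappa+\mu x(t)}.
\]
For $t>t_0$, let $x(t)=\xi$, $\zeta(t)=\zeta(t_0)G(t)$, and $\lambda(t)=\lambda(t_0)G(t)$. From now on, $b$, $\psi$, and $\chi$ are evaluated at $x(t)$, and primes denote derivatives in $t$. Define
\begin{gather*}
h_N=\kappa/\chi,\qquad h_H=e^xh_N\qquad(t>0),\\
F_H=\lambda x,\qquad F_N=\lambda(e^x-1).
\end{gather*}
Then
\begin{equation}
h_H-h_N=\kappa/\psi,\qquad xh_H-h_H+h_N=\kappa.\label{eq:h}
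\end{equation}
We have $F_H(0)=F_N(0)=0$. By (\ref{eq:term}), $\kappa\lambda(t_0)=\psi(\xi)$, so $F_N(t_0)=m$. We claim that, for $t\notin\{0,t_0\}$,
\begin{align}
\zeta'&=-(\mu+h_H-h_N)\zeta,\label{eq:zeta}\\
F_H'&=h_NF_H-\zeta,\label{eq:FH}\\
F_N'&=h_NF_N-(G-mG').\label{eq:FN}
\end{align}

First let $t<t_0$. Eq.~(\ref{eq:t0}) gives $\lambda x'=(\zeta-b)/\psi$, and then (\ref{eq:ode}) gives (\ref{eq:zeta}). Differentiating $\zeta-1=\lambda(\kappa+\mu x)$ and using $\psi+1=x+b$ yields
\begin{equation}
\lambda'=-(\zeta+\mu b\lambda)/\psi.\label{eq:lam}
\end{equation}
Since $1+\mu x\lambda=\zeta-\kappa\lambda$, we obtain
\begin{align*}
\psi F_H'&=\zeta(1-x)-b(1+\mu x\lambda)=\kappa b\lambda-\zeta\psi,\\
\psi F_N'&=\zeta-\mu x\lambda-e^xb=\kappa\lambda-\psi.
\end{align*}
These are (\ref{eq:FH}) and (\ref{eq:FN}), because $h_NF_H=\kappa b\lambda/\psi$, $h_NF_N=\kappa\lambda/\psi$, and $G=1$.

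Next let $t>t_0$. Here $h_N=1/m$, $\beta=\mu+h_H-h_N$, and $F_N=mG$. This gives (\ref{eq:zeta}) and (\ref{eq:FN}). Eq.~(\ref{eq:FH}) reduces to $(\mu+h_H)\lambda x=\zeta$, which it suffices to check at $t_0$. There $h_H\lambda x=e^xb=1+\psi=1+\kappa\lambda$, as required.

Finally, set
\[
z=e^{\mu t}\zeta/R,\qquad w=\lambda/z.
\]
Then $z(0)=1$ and $z'=-(h_H-h_N)z$. Since $wx=F_H/z$, Eq.~(\ref{eq:FH}) gives
\begin{equation}
(wx)'=h_Hwx-Re^{-\mu t}.\label{eq:wx}
\end{equation}
For $t<t_0$, Eq.~(\ref{eq:lam}) and $\kappa\lambda<\zeta$ give
\[
\frac{w'}w=\frac{\kappa\lambda-\zeta-\mu b\lambda}{\lambda\psi}<0.
\]
For $t>t_0$, we have $w'/w=-\mu$. The functions $x$, $z$, and $w$ are monotone and continuous on $[0,\infty)$, and smooth away from $0$ and $t_0$. Hence they are locally absolutely continuous.

\subsection{Proof of Lemma~\ref{lem:key}}

Since $\mu>0$, the function $w$ decreases to zero, and $-dw$ is a finite positive measure. We will average the constraints (\ref{eq:adm}) against it. Truncation preserves admissibility, so by monotone convergence we may assume that $T$ is bounded.

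For a function $g$ bounded away from $0$ and $\infty$, the Donsker--Varadhan inequality states that $\E_P\ln g-\ln\E_Qg\le\KL(P\|Q)$. Combine it with $\ln y\le y-1$ and (\ref{eq:adm}). If $g_t(s)$ is such a function and depends only on $s\wedge t$, then
\begin{equation}
\E_N[1-g_t(T)]\le\E_H[\kappa(T\wedge t)-\ln g_t(T)].\label{eq:dv}
\end{equation}
Choose
\[
g_t(s)=\begin{cases}z(s)e^{x(s)},&s<t,\\ z(t),&s\ge t.\end{cases}
\]
For fixed $s$, integration by parts and (\ref{eq:FN}) give
\begin{align*}
&\int_0^\infty(1-g_t(s))\,(-dw(t))\\
&\quad=-w(s)z(s)(e^{x(s)}-1)-\int_0^swz'\,dt\\
&\quad=-F_N(s)+\int_0^sh_NF_N\,dt\\
&\quad=\int_0^sG\,dt+m(1-G(s)).
\end{align*}
Similarly, by (\ref{eq:h}) and (\ref{eq:wx}),
\begin{align*}
&\int_0^\infty\big(\kappa(s\wedge t)-\ln g_t(s)\big)\,(-dw(t))\\
&\quad=-w(s)x(s)+\int_0^sw\,(\kappa+h_H-h_N)\,dt\\
&\quad=-w(s)x(s)+\int_0^sh_Hwx\,dt=R\,I_\mu(s).
\end{align*}
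Since $T$ is bounded, the integrands in (\ref{eq:dv}) are bounded uniformly in $t$. Integrating (\ref{eq:dv}) against $-dw$ and applying Fubini's theorem proves the lemma.

\section{Construction of the Attack}\label{app:attack}

Let $\mu\ge0$ and $\xi>0$, and use the functions of Appendix~\ref{app:key}. Fix $\varepsilon\in(0,t_0)$. Let $T_\varepsilon$ be an alarm time whose hazard rate at time $t$ is $h_S(\varepsilon+t)$ in a system of type $S$.

This alarm can be implemented by probes. Each probe lasts $\delta$ and reports whether a Poisson process of intensity $h_S(\varepsilon+\cdot)$ has a point in the current interval. The divergence between the two Poisson processes on that interval is
\[
\int\big(h_H\ln(h_H/h_N)-h_H+h_N\big)\,dt=\kappa\delta
\]
by (\ref{eq:h}). Data processing gives (\ref{eq:probe}). $A$ leaves at the first positive report. His dwell time $T$ is $T_\varepsilon$ rounded up to a multiple of $\delta$. It has finite mean because $h_H\ge h_N\ge1/m$.

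For $s\ge\varepsilon$, let $y(s)=\exp(-\int_\varepsilon^sh_N\,dt)$. By (\ref{eq:zeta}),
\begin{align*}
\PP_N(T_\varepsilon>t)&=y(\varepsilon+t),\\
e^{-\mu t}\,\PP_H(T_\varepsilon>t)&=y(\varepsilon+t)\,\zeta(\varepsilon+t)/\zeta(\varepsilon).
\end{align*}
These formulas and Bayes' rule give Remark~\ref{rem:belief}. Since $(yF_H)'=-y\zeta$ and $yF_H\to0$,
\begin{equation}
\E_HI_\mu(T_\varepsilon)=F_H(\varepsilon)/\zeta(\varepsilon).\label{eq:alarmH}
\end{equation}

For a constant $\sigma\in[0,\infty]$ and $s=\varepsilon+\sigma$, the mean of $T_\varepsilon\wedge\sigma+m\one\{\sigma<T_\varepsilon\}$ under $\PP_N$ is $\int_\varepsilon^sy\,dt+my(s)$. Its derivative in $s$ is $y(1-mh_N)$, which is negative before $t_0$ and zero afterwards. Its value at $s=t_0$ is $F_N(\varepsilon)$, since $(yF_N)'=-y$ before $t_0$ and $F_N(t_0)=m$. Therefore
\begin{multline}
\E_N\big[T_\varepsilon\wedge\sigma+m\one\{\sigma<T_\varepsilon\}\big]\\
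=F_N(\varepsilon)+\int_{(\varepsilon+\sigma)\wedge t_0}^{t_0}y\,(mh_N-1)\,dt\ge F_N(\varepsilon).\label{eq:alarmN}
\end{multline}
Until $A$ leaves, all reports are negative, so any stopping time acts as a mixture of constants. Replacing $T_\varepsilon$ by $T$ can only increase the left side of (\ref{eq:alarmN}). Thus (\ref{eq:attN}) holds with $W=cm$ and $\ell=cF_N(\varepsilon)$.

Now let $\xi^*$ solve (\ref{eq:root}), and carry out this construction with any $\xi>\xi^*$. Then $W>\V$, so $q(a-\mu W)_+\le pcR_\mu(\xi^*)$. By (\ref{eq:alarmH}), condition (\ref{eq:attH}) holds if
\[
R_\mu(\xi^*)\big(F_H(\varepsilon)/\zeta(\varepsilon)+\delta\big)\le F_N(\varepsilon).
\]
We have $0<F_H(\varepsilon)\le F_N(\varepsilon)$, and $\zeta(\varepsilon)\to R_\mu(\xi)>R_\mu(\xi^*)$ as $\varepsilon\to0$. So the condition holds if first $\varepsilon$ and then $\delta$ is small. By Lemma~\ref{lem:att}, $A$ can force $c\chi(\xi)/\kappa$. Letting $\xi\downarrow\xi^*$ proves part 2 of Theorem~\ref{thm:main}.

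\section{Uniqueness of the Timer}\label{app:unique}

Let $\xi=\xi^*$. Suppose that timers distributed as $\sigma$, with survival function $\tilde G$, guarantee $\V$. For a dwell time $T$ independent of $\sigma$, put
\[
\Delta(T)=R\,\E_HI_\mu(T)-\E_N\big[T\wedge\sigma+m\one\{\sigma<T\}\big].
\]
Every dwell rule has $\Delta(T)\ge0$. To see this, apply the rule to $L$ distinct systems in a fixed order, and define $M_i$ as in Appendix~\ref{app:red} with $W=\V$. Each stage that is reached changes $M_i$ by $pc\Delta(T)$ in expectation. If $\Delta(T)<0$, then $J\le\V+pc\Delta(T)+o(1)<\V$ as $L\to\infty$. By letting $\delta\to0$, we also have $\Delta\ge0$ for the alarm times used below, whose laws have no atoms.

\subsection{The Grace Period}

As $\varepsilon\to0$, we have $RF_H(\varepsilon)/\zeta(\varepsilon)=(1+o(1))F_N(\varepsilon)$. By (\ref{eq:alarmH}) and (\ref{eq:alarmN}),
\begin{equation}
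\Delta(T_\varepsilon)=o(F_N(\varepsilon))-\E\int_{(\varepsilon+\sigma)\wedge t_0}^{t_0}y\,(mh_N-1)\,dt.\label{eq:slack}
\end{equation}
The identity $(yF_N)'=-y$ gives
\[
m\,y(t_0)=F_N(\varepsilon)\exp\Big(-\int_\varepsilon^{t_0}\frac{dt}{F_N}\Big),
\]
and
\[
\int_0^{t_0}\frac{dt}{F_N}=\int_0^\xi\frac{\psi(x)\,dx}{(e^x-1)(Z(x)-b(x))}\le\frac{\xi}{Z(\xi)-1}.
\]
Hence $y\ge CF_N(\varepsilon)$ on $[\varepsilon,t_0]$, where $C>0$ does not depend on $\varepsilon$. Divide (\ref{eq:slack}) by $F_N(\varepsilon)$ and use $\Delta(T_\varepsilon)\ge0$. Monotone convergence gives $\E\int_{\sigma\wedge t_0}^{t_0}(mh_N-1)\,dt=0$. Thus $\sigma\ge t_0$ almost surely, and $\Delta(T_\varepsilon)=o(y(t_0))$.

\subsection{The Exponential Tail}

Fix $s>t_0$. In the definition of the hazard rates, replace $x=\xi$ by $\xi+\nu$ on $(t_0,s]$, where $|\nu|<\xi$. The probes still satisfy (\ref{eq:probe}). On this interval, the two hazard rates change by constants $d_H(\nu)$ and $d_N(\nu)$. These are smooth in $\nu$, and $d_N'(0)\ne0$.

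Let $\Lambda(t)=t\wedge s-t_0$ and $\bar y(t)=e^{-(t-t_0)/m}$. As $\varepsilon\to0$, the resulting change in $\Delta$, divided by $y(t_0)$, converges to
\begin{multline*}
\Phi(\nu)=\int_{t_0}^\infty\bar y\,\zeta\,\big(e^{-d_H(\nu)\Lambda}-1\big)\,dt\\
-\int_{t_0}^\infty\bar y\,\big(e^{-d_N(\nu)\Lambda}-1\big)\big(\tilde G\,dt-m\,d\tilde G\big).
\end{multline*}
The modified alarm has $\Delta\ge0$, and the original one has $\Delta=o(y(t_0))$. So $\Phi(\nu)\ge0=\Phi(0)$, and hence $\Phi'(0)=0$. Using $\bar y(\tilde G\,dt-m\,d\tilde G)=-m\,d(\bar y\tilde G)$ and integrating by parts, we obtain
\[
d_H'(0)\int_{t_0}^\infty\bar y\,\zeta\Lambda\,dt=d_N'(0)\,m\int_{t_0}^s\bar y\,\tilde G\,dt.
\]
The left side does not depend on $\tilde G$. By part 1 of Theorem~\ref{thm:main}, the same equation holds for $G$. Since $s$ is arbitrary and survival functions are right-continuous, $\tilde G=G$.

\section{Derivation of the Ceiling}\label{app:ceiling}

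\subsection{Parts 1 and 2}

Appendix~\ref{app:attack} applies with $\mu=0$, in which case (\ref{eq:root}) reads $R_0(\xi^*)=r$. The last assertion of Lemma~\ref{lem:att} then gives part 1.

Write $\V(\mu)$ for the value in Theorem~\ref{thm:main}. The left side of (\ref{eq:root}) is continuous in $(\mu,\xi^*)$ and strictly increasing in $\xi^*$, also at $\mu=0$. Hence $\V(\mu)\to\V_\infty$ as $\mu\to0$.

For a fixed budget, let $u=U^0/v$. $D$ draws a fictitious exponential limit $\tau$ of rate $\mu$ on the honeypot time. She plays the optimal timer policy for $\mu$, and also ejects $A$ when the honeypot time reaches $\tau\wedge u$. Compared with the exponential game, her damage is no larger, and her gain falls by at most $a(\tau-u)_+$. She therefore guarantees
\[
\V(\mu)-ae^{-\mu u}/\mu .
\]
Taking $\mu=u^{-1/2}$ proves part 2.

\subsection{Part 4}

Let $Y$ be a Brownian motion with variance $2\kappa$ per unit time, and with drift $\kappa$ in a honeypot and $-\kappa$ in a normal system. A probe that returns its increments on an interval of length $\delta$ has divergence $\kappa\delta$. Let $X$ be the process $\ln r+Y$ reflected at zero. Let $T_0$ be the time at which $X$ reaches $K=\ln r+\varepsilon$. $A$ leaves at the next multiple of $\delta$. Define
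\[
f_N(s)=\frac{e^s-1-s}\kappa,\qquad f_H(s)=\frac{e^{-s}-1+s}\kappa.
\]
We have $\kappa(f_N''-f_N')=\kappa(f_H''+f_H')=1$ and $f_N'(0)=f_H'(0)=0$. By It\^o's formula, $f_S(X_t)-t$ stopped at $T_0$ is a martingale under type $S$. Hence $\E_ST_0=f_S(K)-f_S(\ln r)$.

Let $W=cf_N(K)$. For any stopping time $\sigma$, optional stopping and $f_N\ge0$ give
\begin{align*}
&\E_N\big[c(T_0\wedge\sigma)+W\one\{\sigma<T_0\}\big]\\
&\quad=\E_N\big[cf_N(X_{T_0\wedge\sigma})+W\one\{\sigma<T_0\}\big]-cf_N(\ln r)\\
&\quad\ge c\big(f_N(K)-f_N(\ln r)\big)\triangleq\ell.
\end{align*}
On $(\ln r,K]$, we have $f_N'(s)=e^sf_H'(s)>rf_H'(s)$. Thus $qa\,\E_HT_0<p\ell$. For small $\delta$, Lemma~\ref{lem:att} applies with $\mu=0$. As $\varepsilon\to0$, $W$ tends to $c(r-1-\ln r)/\kappa$.

\subsection{Part 3}

Parts 2 and 4 give $\kappa\V_\infty/c\le r-1-\ln r$. The bound $s^2-1-2\ln s\le2(s-1)^2$ for $s\ge1$ follows by differentiation, and $s=\sqrt r$ gives the last inequality.

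For the first inequality, let $\gamma=\kappa/(\sqrt r-1)$, so that $(\kappa+\gamma)/\gamma=\sqrt r$. Use $g_t(s)=e^{-\gamma(s\wedge t)}$ in (\ref{eq:dv}), and integrate against $\mu e^{-\mu t}dt$. This gives
\[
\E_NI_{\gamma+\mu}(T)\le\sqrt r\,\E_HI_\mu(T)
\]
for every admissible $T$. Exponential timers of rate $\gamma+\mu$ therefore satisfy (\ref{eq:local}) with
\[
W=\frac{pc\,(r-\sqrt r)}{p\sqrt r\,(\gamma+\mu)+q\mu}.
\]
By Lemma~\ref{lem:def} and part 1, $W\le\V_\infty$. As $\mu\to0$, $W$ tends to $c(\sqrt r-1)^2/\kappa$.

\section{Derivation of the Square-Root Loss}\label{app:sqrt}

Write $\xi=\xi^*$ and $m=\V/c=\chi(\xi)/\kappa$. By (\ref{eq:root}), $m\le a/(c\mu)$, so $\xi\to0$ as $\kappa\to0$. Eq.~(\ref{eq:term}) can be written as
\begin{align*}
Z(\xi)&=1+\psi(\xi)+\mu m\,b(\xi)\\
&=1+\mu m+(1-\mu m)\xi/2+O(\xi^2).
\end{align*}
Lemma~\ref{lem:ode} gives $R_\mu(\xi)=1+\mu m+o(1)$, and (\ref{eq:root}) then gives $\V\to\V_0>0$. Since $\chi(\xi)\sim\xi^2/2$, it follows that $\xi\sim\sqrt{2\kappa\V_0/c}$. In particular, $\kappa=o(\xi)$.

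Now $Z-1$ is bounded away from zero, so the first fraction on the right side of (\ref{eq:ode}) tends to $1$ uniformly on $[0,\xi]$. The second fraction is at most $1$, and it tends to $1/2$ at $x=s\xi$ for each $s\in(0,1]$. By dominated convergence, $\ln Z(0)=\ln Z(\xi)+\xi/2+o(\xi)$. Hence
\[
R_\mu(\xi)=1+\mu m+\xi+o(\xi).
\]
Substituting in (\ref{eq:root}) gives $\mu\V=qa-pc-pc\,\xi+o(\xi)$, which proves Theorem~\ref{thm:sqrt}.

\end{document}
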